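# DIRECTION IS ENOUGH, EXCEPT ON LAMINATES: WHAT NONLINEAR DIRECTIONAL NETWORKS COMPUTE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A directional spectral layer weights each Fourier mode by the direction of its wavevector and ignores the length. Such layers capture linear order-zero operators at every resolution, but on nonlinear maps they have been reported to miss radial structure. We show that a network of them recovers this structure by triangulation, and we identify the one place where it cannot. First, a continuous operator can be approximated by directional networks on compact sets if and only if it commutes with translations and dilations and, on laminates, ignores the arrangement of the strata. Three spectral layers suffice. Second, we find the exact error floor for arbitrary targets and input ensembles. It is the same at every depth from three on, and on typical ensembles it is zero even for the heat semigroup. Third, we remove compactness. For analytic operators with Coifman–Meyer symbols, the condition on laminates is necessary and sufficient for a single network to be accurate on all bounded inputs, however fine their structure. It amounts to a null condition on the symbols. For operators of finite degree, error $\varepsilon$ then costs a number of parameters polynomial in $1/\varepsilon$ and independent of the resolution.

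## 1 INTRODUCTION

The directional spectral layer (Anonymous, 2027) replaces the mode table of a Fourier neural operator by an even polynomial in $k/|k|$, applied at all frequencies. Its justification is linear. The Eshelby–Green operator and the Leray projector have symbols that are constant along rays. A truncated linear network stays a fixed distance from them, while directional layers converge to them in operator norm.

The operators one wants to learn are usually nonlinear, and there the evidence points the other way. On the map from microstructure to strain, Anonymous (2027, §5.5) find that a radial factor improves their network, and attribute this to radial structure that angular symbols cannot express. The concern is natural. A quadratic operator that commutes with dilations couples two modes $k_1,k_2$ with a weight that may depend on $|k_1|/|k_2|$, and no directional layer sees a length.

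A network can nevertheless measure this ratio. Multiplying the two modes creates the frequency $k_1+k_2$, whose direction the next layer reads. By the law of sines,

$$\frac{|k_1|}{|k_2|}=\frac{\sin\angle(k_2,\,k_1+k_2)}{\sin\angle(k_1,\,k_1+k_2)}. \tag{1}$$

The formula fails exactly when $k_1$ and $k_2$ are parallel. Fields whose frequencies are all parallel are *laminates*. We prove that, apart from symmetry, they are the only obstruction.

The paper establishes the following.

- Three directional layers compute a complete invariant of a non-laminar field, seen from a point, up to dilation (Theorem 4).
- This gives the exact error floor of nonlinear directional networks (Theorem 5) and characterizes the operators they approximate on compact sets (Theorem 6).
- For analytic operators the same characterization holds uniformly on the unit ball of $L^\infty$, at polynomial cost in each degree (Theorem 9). This is the nonlinear counterpart of convergence in operator norm.
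- Operators of finite degree that fail the condition are still approximated on Gaussian inputs with no dominant direction, by one network for all radial spectra (Theorem 10).

## 2 NONLINEAR ORDER-ZERO OPERATORS

Let $d\ge2$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $e(t)=e^{2\pi it}$. Fields are real. Write $\mathbb P$ for the space of lines through the origin of $\mathbb R^d$, with the sine of the angle as distance, and $[k]$ for the line spanned by $k$. A *directional layer* $\mathcal M$ removes the mean and multiplies each other coefficient $\hat v(k)$ by a real matrix $M([k])$ whose entries are even polynomials in $k/|k|$.

**Definition 1 (Directional network).** *The class $\mathcal D_J$ consists of the maps $u\mapsto v_J$ given by*

$$v_0=u,\qquad v_j(x)=\Phi_j\big(v_{j-1}(x),\,(\mathcal M_jv_{j-1})(x)\big),\quad 1\le j\le J,$$

*where the $\mathcal M_j$ are directional layers and the $\Phi_j$ are ReLU networks of any size.*

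There is no positional encoding, mode table or radial factor. A layer can give the zero mode any weight, since $v-\mathcal Mv$ is the mean when $M=I$. All results also hold for GELU, whose rescalings converge uniformly to ReLU. Harmonics of degree at most two suffice if more layers are allowed, since they generate the even polynomials.

Fix a closed set $V\subset\mathbb R^c$ of admissible values, for instance two stiffness tensors. Put $\mathcal U=L^2(\mathbb T^d;V)$ and let $G:\mathcal U\to L^2(\mathbb T^d;\mathbb R^{c'})$ be an operator.

**Order zero.** We say that $G$ has *order zero* if

$$G\big(u(a+j\,\cdot)\big)=G(u)(a+j\,\cdot)\qquad\text{for all }a\in\mathbb T^d,\ j\in\mathbb Z\setminus\{0\}. \tag{2}$$

Negative dilations are included. A bounded linear operator satisfies (2) exactly when it is a multiplier whose symbol at $k\neq0$ depends only on $[k]$.

**Laminates.** A field $u$ is a *laminate* if its spectrum lies in one rational line $\ell$. Equivalently, $u(x)=f(w\cdot x)$ for a primitive vector $w\in\mathbb Z^d$. Constant fields are assigned a fixed line $\ell_*$. Let $\mu$ be the distribution of the values of $u$. We say that $G$ *obeys a mixing rule* if there are Borel functions $\phi_{\ell,\mu}$ with

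$$G(u)=\phi_{\ell,\mu}\circ u\qquad\text{for every laminate }u. \tag{3}$$

The output at a point may thus depend on the local material, the normal and the volume fractions, but not on the arrangement of the strata.

The map from stiffness to strain in periodic homogenization satisfies (2), and (3) is the classical lamination formula (Milton, 2002, Ch. 9).

**Proposition 2 (Two obstructions).** *Every directional network has order zero and obeys a mixing rule. So does every operator that directional networks approximate arbitrarily well on each pair of inputs.*

Appendix A contains the proofs of this and all later statements.

## 3 WHAT THREE DIRECTIONAL LAYERS CAN DO

Let $P_\ell$ keep the nonzero frequencies on the line $\ell$. It is the strong limit of the directional layers $(\omega\cdot k/|k|)^{2j}$ as $j\to\infty$, where $\omega$ is a unit vector in $\ell$. For a field $u$ and a point $x$, put $z_i(k)=\hat u_i(k)e(k\cdot x)$ for $k\in\mathbb Z^d\setminus\{0\}$. Extend $z_i$ by zero to $\mathbb Q^d\setminus\{0\}$.

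**Lemma 3 (Triangulation).** *Let $k_1,k_2,k_3\in\mathbb Q^d\setminus\{0\}$ satisfy $[k_1]=[k_3]\ne[k_2]$. For any channels $i,j$,*

$$S_2:=P_{[k_1+k_2]}\big(P_{[k_1]}u_i\cdot P_{[k_2]}u_j\big)=\sum_{\lambda\in\mathbb Q^\times}z_i(\lambda k_1)\,z_j(\lambda k_2),$$

$$S_3:=P_{[k_1+k_2+k_3]}\big(S_2\cdot P_{[k_3]}u_i\big)=\sum_{\lambda\in\mathbb Q^\times}z_i(\lambda k_1)\,z_j(\lambda k_2)\,z_i(\lambda k_3).$$

These are correlations over the group of dilations, and they lose almost nothing. Call $(u,x)$ *generic* if every nonzero $z_i(k)$ has nonzero real and imaginary parts. For each $u$ this holds at almost every $x$. Call $(u,x)$ and $(u',x')$ *similar* if $u(x+j\,\cdot)=u'(x'+j'\,\cdot)$ for some nonzero integers $j,j'$.

**Theorem 4 (Directions determine the field up to dilation).** *Let $(u,x)$ be generic, with $u$ not a laminate. If $u'$ has the same mean as $u$, and all the sums $S_2,S_3$ agree at $(u,x)$ and $(u',x')$, then the two pairs are similar.*

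To turn this into an error formula, regard an operator as a function $G(u)(x)$ on $\Omega=\mathcal U\times\mathbb T^d$. Point values are limits of averages over balls, set to zero where the limit does not exist. Call two pairs *equivalent* in either of two cases:

- neither field is a laminate, and the pairs are similar;
- both fields are laminates with the same $\ell$ and $\mu$, and $u(x)=u'(x')$.

Let $\mathcal I$ be the $\sigma$-algebra of Borel sets that are unions of equivalence classes.

**Theorem 5 (The floor of directional networks).** *Let $\pi$ be a Borel probability measure on $\mathcal U$ with $\mathbb E\|u\|_2^6<\infty$, and give $\Omega$ the measure $\pi\otimes dx$. For every Borel operator $G$ with $\mathbb E\|G(u)\|_2^2<\infty$ and every $J\ge3$,*

$$\inf_{F\in\mathcal D_J}\mathbb E\|G(u)-F(u)\|_2^2=\mathbb E\big|G-\mathbb E[G\mid\mathcal I]\big|^2. \tag{4}$$

The right side involves only the target and the ensemble. In particular, once width and angular degree are free, a fourth layer never lowers the floor.

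**Theorem 6 (Universality and its exact limit).** *For a continuous operator $G$ on $\mathcal U$, the following are equivalent.*

*(a) On every compact subset of $\mathcal U$, $G$ is a uniform limit of directional networks.*

*(b) The same holds with networks in $\mathcal D_3$.*

*(c) $G$ has order zero and obeys a mixing rule.*

*If $G$ is only assumed to have order zero, it is a uniform limit of networks in $\mathcal D_3$ on every compact set that contains no laminate.*

The homogenization map is continuous at bounded contrast (Bhattacharya et al., 2024). Three layers therefore approximate it on compact sets, whatever the contrast and the accuracy.

On most ensembles even the dilation symmetry imposes nothing. Call $u$ *primitive* if its spectrum lies in no lattice $j\mathbb Z^d$ with $j\ge2$.

**Corollary 7 (No floor on typical ensembles).** *In Theorem 5, suppose that almost every input is primitive and not a laminate. Then the floor is zero for every $G$ that commutes with translations and with $x\mapsto-x$.*

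This covers the heat semigroup on power-law Gaussian fields. Anonymous (2027) report a relative error of 0.246 there for a purely angular network. That error is not a floor of the class $\mathcal D_3$: the network can infer absolute frequency from the period of its input.

*Remark 8 (One layer is not enough).* Take $u=\cos2\pi x_1+\cos2\pi x_2$ and $u'(x)=u(x_1,2x_2)$. Every $F\in\mathcal D_1$ satisfies $F(u')(x)=F(u)(x_1,2x_2)$. The operator that applies the multiplier $k_1^2/|k|^2$ to $u^2$ does not.

## 4 ONE NETWORK FOR EVERY RESOLUTION

A compact set of inputs has uniformly little energy at high frequency. The purpose of a layer without a cutoff is to need no such bound. We therefore ask for accuracy on all of $\mathcal B=\{u:\|u\|_\infty\le1\}$.

A *symbol* is a real function $m$ on $(\mathbb R^d)^n$ that is smooth away from the origin and satisfies $m(\lambda k)=m(k)$ for all real $\lambda\ne0$. It defines the Coifman–Meyer operator

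$$T_m(f_1,\dots,f_n)(x)=\sum_{k_1,\dots,k_n}m(k_1,\dots,k_n)\,\hat f_1(k_1)\cdots\hat f_n(k_n)\,e\big((k_1+\dots+k_n)\cdot x\big).$$

Call $m$ *null* if, for each unit vector $\omega$, the value $m(t_1\omega,\dots,t_n\omega)$ is the same for all $t\in\mathbb R^n\setminus\{0\}$. For $n=1$ every symbol is null, which is why the linear theory meets no obstruction.

Call $G$ *analytic* if $G(u)=\sum_{n\ge0}G_n(u,\dots,u)$, with convergence in $L^2$ uniformly on $\mathcal B$. Here $G_0$ is a constant, and each $G_n$ is a symmetric $n$-linear map whose components have the form $T_m$.

**Theorem 9 (Uniform approximation).** *For an analytic operator $G$, the following are equivalent.*

*(a) For every $\varepsilon>0$ there is a directional network $F$ with $\sup_{u\in\mathcal B}\|G(u)-F(u)\|_2\le\varepsilon$.*

*(b) $G$ obeys a mixing rule on $\mathcal B$.*

*(c) All symbols of all the $G_n$ are null.*

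*If these hold and $G$ has finite degree $n\geq1$, then $F$ can be taken in $\mathcal D_n$ with $O(\varepsilon^{-C})$ parameters, where $C$ depends only on $d$ and $n$.*

Condition (c) allows any smooth dependence on ratios of lengths, as long as the frequencies are not all parallel. For two-component fields in the plane, compare

$$\int_0^\infty\det\big(\nabla e^{t\Delta}u\big)\,dt\qquad\text{and}\qquad\int_0^\infty\nabla e^{t\Delta}u_1\cdot\nabla e^{t\Delta}u_2\,dt.$$

Up to sign, their symbols are $\det(k_1,k_2)/(|k_1|^2+|k_2|^2)$ and $k_1\cdot k_2/(|k_1|^2+|k_2|^2)$. Both operators use radial filters at every scale. Two directional layers approximate the first on all of $\mathcal B$, and no number of layers approximates the second.

Applying Theorem 9 to a difference shows that analytic operators which agree on laminates lie at the same distance from the directional networks. The worst-case floor is thus determined by one-dimensional inputs. For inputs that are far from laminar, the null condition can be dropped.

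**Theorem 10 (Inputs with no dominant direction).** *Let $G$ be analytic of finite degree $n\geq1$, and let $\varepsilon>0$. There is $\beta>0$ such that, for every $r_0>0$, a single network $F\in\mathcal D_n$ satisfies $\mathbb E\|G(u)-F(u)\|_2^2\le\varepsilon$ for all centered stationary Gaussian fields with*

$$\hat u(0)=0,\qquad \mathbb E\|u\|_2^2\le1,\qquad \sup_{\ell\in\mathbb P}\ \sum_{\operatorname{dist}([k],\ell)\le r_0}\mathbb E|\hat u(k)|^2\le\beta.$$

Nothing is assumed about radial decay. For example, one network serves the normalized spectrum $|k|^{-1}$ cut off at every sufficiently high frequency.

**The mechanism.** Together with minus their sum, the frequencies $k_1,\dots,k_n$ form a closed polygon. Two nonparallel sides can be merged by one pointwise product, and by (1) no information is lost. We show that the merges can be ordered so that the whole polygon is recovered stably, except near polygons that have collapsed onto a line. Collapsed polygons occupy thin tubes in frequency, and the null condition makes their total contribution small.

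## 5 RELATED WORK

**Directional layers.** Anonymous (2027) prove exactness and convergence for a single linear layer. The Riesz networks of Barisin et al. (2024) combine first- and second-order Riesz transforms with pointwise nonlinearities and are proved to be scale equivariant. Theorem 6 supplies a converse for even layers on the torus. Nguyen & Schneider (2026) give the closest earlier result without compactness. They approximate the elastic cell problem uniformly over microstructures by unrolling a fixed-point iteration, with depth that grows with contrast and accuracy. That iteration is already built from directional multipliers. Theorems 6 and 9 apply to targets that come with no such description.

**Universal approximation.** Kovachki et al. (2021) and Lanthaler et al. (2023) prove universality of neural operators on compact sets, the latter with averaging as the only nonlocal step. Both use position-dependent biases or encodings, which break (2). Yarotsky (2022) characterizes the limits of convolutional networks for translations and rigid motions. Lanthaler & Stuart (2023) show that smoothness of a target alone does not give polynomial parameter counts. Passing from separation of inputs to approximation through a $\sigma$-algebra is familiar from graph networks (Chen et al., 2019).

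**Borrowed ideas.** Recovery from higher correlations goes back to Adler & Konheim (1962). We use the standard bispectrum argument on the group of dilations, together with Bohr's identification of Dirichlet series with a Hardy space (Hedenmalm et al., 1997). Determining a figure from the directions of its edges is the subject of parallel rigidity (Whiteley, 1996). Our tubes are an angular decomposition in the style of Seeger et al. (1991). Symbols that vanish on parallel frequencies appear in the null condition for wave equations (Klainerman, 1986), and in image filters that ignore one-dimensional signals (Krieger & Zetzsche, 1996).

## 6 LIMITATIONS AND CONCLUSION

The results concern representation in the continuum. They do not address training or aliasing, and we report no experiments. Theorems 5 and 6 give no bound on width or angular degree, and we do not know whether two layers suffice in them. The exponent in Theorem 9 is not optimized. Uniform approximation needs some regularity beyond continuity: $P_\ell$ satisfies (2) and (3), but its mixing rule is discontinuous in the normal, unlike that of any network. We have not found the weakest such assumption.

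Within these limits, the expressive power of directional networks is now known. A product followed by a directional layer measures ratios of wavelengths, so an order-zero target needs a radial parameterization only if it is sensitive to the arrangement of the strata in a laminate.

## A PROOFS AND SUPPORTING RESULTS

### A.1 PROOFS FOR SECTIONS 2 AND 3

*Proof of Proposition 2.* Pointwise maps commute with $v\mapsto v(a+j\,\cdot)$. So do directional layers, because $[jk]=[k]$. If $u$ is a laminate and $v=\phi\circ u$, then the spectrum of $v$ lies in $\ell$, and

$$\mathcal Mv=M(\ell)\Big(\phi\circ u-\int\phi\,d\mu\Big).$$

Induction over the layers gives (3).

Identity (2) passes to limits on the pair $\{u,u(a+j\,\cdot)\}$. Now let $u,u'$ be laminates with the same $\ell$ and $\mu$, and let a sequence of networks converge to $G$ on both. Their functions $\phi_{\ell,\mu}$ converge in $L^2(\mu)$ to some $\phi$ with $G(u)=\phi\circ u$ and $G(u')=\phi\circ u'$. The first equation determines $\phi$ up to a $\mu$-null set, so $\phi$ does not depend on $u'$. □

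*Proof of Lemma 3.* Let $g,h\in L^2$ have mean zero and spectra on distinct lines $[k]$ and $[k']$. The map $(\alpha,\alpha')\mapsto\alpha k+\alpha'k'$ is injective. Hence $gh\in L^2$, with coefficient $\hat g(\alpha k)\hat h(\alpha'k')$ at $\alpha k+\alpha'k'$. This frequency lies on $[k+k']$ exactly when $\alpha=\alpha'$. Apply this to $(k_1,k_2)$ and then to $(k_1+k_2,k_3)$. By Cauchy–Schwarz the sums converge absolutely, with $|S_2|\le\|u\|_2^2$ and $|S_3|\le\|u\|_2^3$. □

*Proof of Theorem 4.* Let $X$ be the compact dual of the discrete group $\mathbb Q^\times$. For a channel $i$ and a primitive vector $w$, define

$$A_{i,w}(\chi)=\sum_{\lambda\in\mathbb Q^\times}z_i(\lambda w)\chi(\lambda)\in L^2(X).$$

*Step 1: if $A_{i,w}$ is not the zero function, it is nonzero almost everywhere.* We have $X=\{\pm1\}\times X_+$, where $X_+$ is dual to the ordered group $\mathbb Q_{>0}$. Only integers $\lambda$ contribute. On the component $\chi(-1)=\pm1$, therefore,

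$$A_{i,w}=\sum_{t\in\mathbb N}\big(z_i(tw)\pm\overline{z_i(tw)}\big)\chi(t).$$

Let $t_0$ be the least $t\geq1$ with $z_i(tw)\ne0$. By genericity, the coefficient at $t_0$ is nonzero for both signs. Thus $h=A_{i,w}/\chi(t_0)$ has spectrum in $\{\lambda\ge1\}$ and nonzero mean on $X_+$. For an integrable function with such a spectrum, Jensen's inequality for ordered groups states that $\int\log|h|\ge\log|\int h|$ (Rudin, 1962, §8.4). Hence $h\ne0$ almost everywhere.

*Step 2: the bispectrum.* Let $A=A_{i,w}$ and $B=A_{j,w'}$ with $[w]\ne[w']$. Take $k_1=sw$, $k_2=w'$ and $k_3=tw$, where $s,t\in\mathbb Q^\times$. Then

$$S_2=\int A(\chi)B(\bar\chi)\,\overline{\chi(s)}\,d\chi,\qquad S_3=\iint A(\chi)A(\psi)B(\overline{\chi\psi})\,\overline{\chi(s)\psi(t)}\,d\chi\,d\psi.$$

These identities hold for finite sums and extend by continuity in $L^2$. Mark the transforms of $(u',x')$ with primes. Uniqueness of Fourier coefficients in $L^1$ gives, almost everywhere,

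$$A'(\chi)B'(\bar\chi)=A(\chi)B(\bar\chi),\qquad A'(\chi)A'(\psi)B'(\overline{\chi\psi})=A(\chi)A(\psi)B(\overline{\chi\psi}). \tag{5}$$

*Step 3: the ratio is a character.* Since $u$ is not a laminate, Step 1 lets us fix $A$ and $B$ that are both nonzero almost everywhere. By (5), the ratio $\rho=A'/A$ is nonzero almost everywhere, $B'(\bar\chi)=B(\bar\chi)/\rho(\chi)$, and

$$\rho(\chi)\rho(\psi)=\rho(\chi\psi)\quad\text{for almost all }(\chi,\psi).$$

So $\log|\rho|$ has the same law as the sum of two independent copies of itself. Its characteristic function equals its own square and is therefore identically one. Hence $|\rho|=1$.

Choose $\lambda_0$ with $\int\rho(\psi)\overline{\psi(\lambda_0)}\,d\psi\ne0$, and integrate the functional equation against $\overline{\psi(\lambda_0)}$. This gives $\rho(\chi)=\chi(\lambda_0)$, and then $B'=\rho B$ as well.

Every line differs from $[w]$ or from $[w']$. The first identity in (5), applied to the corresponding pair, shows that every transform of $(u',x')$ is $\rho$ times that of $(u,x)$. Equivalently, $z'_i(\lambda_0k)=z_i(k)$ for all $i$ and $k$. Write $\lambda_0=j/j'$. Then $u(x+j\,\cdot)$ and $u'(x'+j'\,\cdot)$ have the same Fourier coefficients. □

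*Proof of Theorem 5.* We may take scalar outputs. Let $\mathcal H_J$ be the closure of $\mathcal D_J$ in $L^2(\Omega)$, and let $\mathcal G_J$ be the completed $\sigma$-algebra generated by $\mathcal D_J$. We show that $\mathcal H_J=L^2(\mathcal I)$ for $J\ge3$, which is (4).

*Step 1: $\mathcal H_J=L^2(\mathcal G_J)$.* A ReLU network applied to finitely many members of $\mathcal D_J$ is again in $\mathcal D_J$. ReLU networks are dense in $L^2$ of any probability measure on a Euclidean space with finite second moment. Functions of finitely many generators are dense in $L^2(\mathcal G_J)$, and the claim follows.

Directional layers are bounded on $L^2(\Omega)$. By dominated convergence, $P_\ell u_i\in\mathcal H_1$, and both $P_\ell$ and the spatial mean map $\mathcal H_J$ into $\mathcal H_{J+1}$.

*Step 2: class functions are $\mathcal G_3$-measurable.* Let $\Xi(u,x)$ be the following countable list of Borel functions:

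- $u(x)$ and the mean of $u$;
- $\|P_\ell u\|_1$ for all rational lines $\ell$;
- $\mu(Q)=\int1_Q(u)$ for all dyadic cubes $Q\subset\mathbb R^c$;
- all the sums $S_2$ and $S_3$.

Each lies in $\mathcal H_3$, by Step 1, Lemma 3 and the moment assumption. Two generic pairs with the same $\Xi$ are equivalent. Indeed, $\Xi$ decides whether $u$ is a laminate. If it is, $\Xi$ gives $\ell$, $\mu$ and $u(x)$. If it is not, Theorem 4 applies.

Let $g$ be a Borel function that takes equal values on equivalent pairs within some Borel set $\Omega_0$ of full measure. We may assume that $\Omega_0$ consists of generic pairs. For each real $t$, the images under $\Xi$ of $\Omega_0\cap\{g>t\}$ and $\Omega_0\cap\{g\le t\}$ are disjoint analytic sets. By Lusin's separation theorem, a Borel set contains the first and misses the second. So $g$ is $\mathcal G_3$-measurable. In particular, $L^2(\mathcal I)\subset\mathcal H_3$.

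*Step 3: a Borel operator $G$ satisfying (2) and (3) is $\mathcal I$-measurable up to a null set.* For similar pairs, (2) gives $G(u)(x+j\,\cdot)=G(u')(x'+j'\,\cdot)$ in $L^2$. Averaging over small balls about the origin gives $G(u)(x)=G(u')(x')$. This handles the non-laminates, using (2) alone.

For a laminate, let $Q_j$ be the dyadic cube of side $2^{-j}$ that contains $u(x)$, and consider

$$\lim_{j\to\infty}\frac1{\mu(Q_j)}\int G(u)\,1_{Q_j}(u),$$

set to zero where undefined. This function of $(u,x)$ is Borel. By (3) it depends only on $(\ell,\mu,u(x))$. By martingale convergence in $L^2(\mu)$, it equals $G(u)(x)$ for almost every $x$.

Step 3 and Proposition 2 give $\mathcal H_J\subset L^2(\mathcal I)$. Since $\mathcal H_3\subset\mathcal H_J$, the proof is complete. □

*Proof of Theorem 6.* Clearly (b) implies (a), and (a) implies (c) by Proposition 2. Assume (c), and let $\mathcal K$ be compact. The integral $\int\|G-F\|_2^2\,d\pi$ is convex in $F$ on the vector space $\mathcal D_3$. It is affine and continuous in $\pi$ on the compact set of probability measures on $\mathcal K$. The minimax theorem (Fan, 1953) therefore gives

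$$\inf_{F\in\mathcal D_3}\max_{u\in\mathcal K}\|G(u)-F(u)\|_2^2=\max_\pi\inf_{F\in\mathcal D_3}\int\|G-F\|_2^2\,d\pi.$$

The right side is zero by (4) and Step 3 above. If $\mathcal K$ contains no laminate, Step 3 does not use the mixing rule. □

*Proof of Corollary 7.* Suppose that $u(x+j\,\cdot)=u'(x'+j'\,\cdot)$, with $u$ and $u'$ primitive. The greatest common divisor of the coordinates of all frequencies is $|j|$ on the left and $|j'|$ on the right. Hence $|j|=|j'|$ and $u(x+\cdot)=u'(x'\pm\cdot)$, so $G(u)(x)=G(u')(x')$. Now apply Steps 1 and 2 of the proof of Theorem 5. □

### A.2 SUPPORTING RESULTS

**Forms.** Put $p=n+1$ and $W_p=\{k\in(\mathbb R^d)^p:\sum_ik_i=0\}$. Apart from its value at the origin, a symbol is a smooth function on the projective space of $W_p$. An *extended symbol* $M(k,\theta)$ also depends smoothly on $\theta\in\mathbb P^p$. Distance on this product of projective spaces is the largest of the sines of the angles. With $[0]:=\ell_*$, define

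$$\Lambda_M(f_1,\dots,f_p)=\sum_{0\ne k\in W_p\cap\mathbb Z^{dp}}M\big(k,[k_1],\dots,[k_p]\big)\,\hat f_1(k_1)\cdots\hat f_p(k_p).$$

Only the values of $M$ on the compact set $Z_p=\{(k,\theta):k_i\in\theta_i\text{ for all }i\}$ matter. Up to a multiple of the product of the means, $\Lambda_m=\int T_m(f_1,\dots,f_n)f_p$.

The norm $\|\Lambda\|$ of a $p$-linear form is taken with every argument in $L^q$, where $q=2^pd$. A product of two arguments is then an admissible argument of a $(p-1)$-linear form. The constants $C$ and $\kappa$ depend only on $d$ and $p$, and may increase from line to line.

We use the Coifman–Meyer theorem in the following form. If $1<p_i<\infty$ and $\sum_i1/p_i=1$, then for every $D\in GL_d(\mathbb R)$, acting on each $k_i$,

$$|\Lambda_m(f)|\le C\,\|m\circ D\|_{C^\kappa}\prod_i\|f_i\|_{p_i}. \tag{6}$$

The constant depends on the exponents but not on $D$. On $\mathbb R^d$ with $D=I$, this is the theorem of Coifman & Meyer (1978); see also Grafakos & Torres (2002). A linear change of variables leaves the norm of the form on $\mathbb R^d$ unchanged, and transference (Fan & Sato, 2001) carries the bound to $\mathbb T^d$. The case $p=2$ is Mikhlin's theorem.

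**Trees.** A *tree* is an operator built from $f_1,\dots,f_n$, each used once, by pointwise products and scalar directional layers with arbitrary weight on the zero mode. Its integral against $f_p$ is a *tree form*. These layers are self-adjoint, so any argument of a tree form can play the role of $f_p$. The product of the means is a tree form. Replacing an argument by a product, or applying a layer to it, gives another tree form.

For $0<\varepsilon\le1/2$, call a form *$\varepsilon$-simple* if it lies within $\varepsilon$ of a sum of at most $\varepsilon^{-C}$ tree forms, whose layers have degree and sup norm at most $\varepsilon^{-C}$.

We repeatedly *expand* a smooth function of some of the $\theta_i$ in products of even spherical harmonics. A harmonic $Y(\theta_i)$ acts on $f_i$ as a layer. Its $L^q$ operator norm grows at most like a fixed power of its degree, by (6). The coefficients decay like any prescribed power once $\kappa$ is large enough. Thus a function with $C^\kappa$ norm polynomial in $1/\varepsilon$ can be truncated at a degree polynomial in $1/\varepsilon$, with an error in the form below any fixed power of $\varepsilon$.

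**Rigidity.** Call $(k,\theta)\in Z_p$ *flexible* if some line $\ell$ contains every $k_i$ and equals at least three of the $\theta_i$. Otherwise call it *rigid*. The flexible points form a closed set, which is empty for $p=2$.

**Lemma 11 (Rigid polygons).** *If $\|M\|_{C^\kappa}\le1/\varepsilon$, and $M$ vanishes at the points of $Z_p$ within $\varepsilon$ of the flexible set, then $\Lambda_M$ is $\varepsilon$-simple.*

*Proof.* For $p=2$, the restriction of $M$ to $Z_2$ is a smooth function of $[k_1]$, and we expand it. Let $p\ge3$. If $\theta_a\ne\theta_b$ and $\xi=k_a+k_b\ne0$, we may *merge* the entries $a$ and $b$, replacing them by $(\xi,[\xi])$. We claim that every rigid point has a merge that is rigid.

Suppose first that some $k_b=0$. If the $k_i$ are not collinear, choose $a$ with $k_a\ne0$ and $\theta_a\ne\theta_b$. If they lie on a line $\ell$, rigidity means that exactly two are nonzero and that $\theta_b\ne\ell$; let $a$ index one of those two. In either case the merge deletes entry $b$, and the result is rigid.

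Suppose next that all $k_i$ are nonzero. By rigidity they are not collinear. If $p=3$, merge any two. Let $p\ge4$. Since the $k_i$ sum to zero, at least two of them lie off any given line. There are then two disjoint pairs of nonparallel vectors: if some line holds two vectors, pair them with two vectors off it, and otherwise take any two disjoint pairs. Merging one pair leaves the other intact, so the result is not collinear. This proves the claim.

Let $Z'$ be the set of points of $Z_p$ at distance at least $\varepsilon$ from the flexible set. By compactness there is $\rho\in(0,1)$ with the following property. Each point of $Z'$ has a pair $(a,b)$ such that, throughout the ambient ball of radius $2\rho$ about it,

- $\operatorname{dist}(\theta_a,\theta_b)\ge\rho$ and $|k_a+k_b|\ge\rho|k|$;
- the merged point is at distance more than $\rho$ from the flexible set of $Z_{p-1}$.

This property is semialgebraic in $(\varepsilon,\rho)$. A positive semialgebraic function of $\varepsilon$ is bounded below by a power of $\varepsilon$ near zero (Bochnak et al., 1998, §2.6). We may therefore take $\rho\ge\varepsilon^C$. A partition of unity with at most $C\rho^{-C}$ pieces reduces the lemma to the case where $M$ is supported in one such ball and $\|M\|_{C^\kappa}\le\varepsilon^{-C}$.

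Let $\alpha$ be a unit vector in $\theta_a$, and let $\alpha^\perp$ be its component orthogonal to $\theta_b$. Put

$$E\xi=\frac{\xi\cdot\alpha^\perp}{|\alpha^\perp|^2}\,\alpha.$$

This linear map is the identity on $\theta_a$ and zero on $\theta_b$. On $Z_p$ we therefore have $k_a=E\xi$ and $k_b=\xi-E\xi$ whenever $\theta_a\neq\theta_b$.

Substitute these expressions into $M$. The result $M'(k',\theta)$ is a function of $\theta$ and of the merged tuple $k'\in W_{p-1}$. It vanishes for $\operatorname{dist}(\theta_a,\theta_b)<\rho$, so it extends smoothly by zero, with $C^\kappa$ norm at most $\varepsilon^{-C}$. The terms of $\Lambda_M$ with $k'=0$ vanish, since there $\theta_a=\theta_b$. Expanding $M'$ in $\theta_a$ and $\theta_b$ gives

$$\Lambda_M(f)=\sum_{Y,Y'}\Lambda_{M_{Y,Y'}}\big(Yf_a\cdot Y'f_b,\ (f_i)_{i\ne a,b}\big).$$

If a coefficient $M_{Y,Y'}$ is nonzero at a point of $Z_{p-1}$, that point is the merge of a point in the ball. It is thus at distance more than $\rho$ from the flexible set. Truncate the sum, and apply the induction hypothesis to each term with a sufficiently high power of $\varepsilon$. □

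**Tubes.** Let $p\ge3$ and $0<r\le1/100$. Take a maximal $r$-separated set of lines $\ell_1,\dots,\ell_N$, so that $N\le Cr^{1-d}$. For a vector or a tuple of vectors, write $k=k^\parallel+k^\perp$ for the decomposition along and across $\ell_\nu$, and put $D_\nu k=k^\parallel+rk^\perp$. Fix a smooth $\varphi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $t\in\{2,10,20\}$, define

$$\varphi_{\nu,t}(k)=\varphi\Big(\frac{|k^\perp|}{tr|k|}\Big),\qquad \eta_\nu=\varphi_{\nu,2}\prod_{\nu'<\nu}(1-\varphi_{\nu',2}),\qquad \psi_\nu=\varphi_{\nu,10}.$$

The $\eta_\nu$ sum to one wherever some $\varphi_{\nu,2}$ equals one. On single vectors this is everywhere.

After composition with $D_\nu$, these functions are bounded in $C^\kappa$ uniformly in $r$, and are supported where $|k^\perp|\le C|k^\parallel|$. For $\varphi_{\nu,t}$ this is immediate. For $\eta_\nu$, only the boundedly many $\ell_{\nu'}$ within $Cr$ of $\ell_\nu$ matter, and for those $D_{\nu'}^{-1}D_\nu$ and its inverse are bounded.

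Let $f^\nu$ be the result of applying the multiplier $\psi_\nu([k])$ to $f$. Bounded overlap and (6) give

$$\sum_\nu\|f^\nu\|_2^2\le C\|f\|_2^2,\qquad \|f^\nu\|_t\le C_t\|f\|_t\quad(1<t<\infty). \tag{7}$$

**Lemma 12 (Collapsed polygons).** *Let $\|m\|_{C^{\kappa+1}}\le1$, and let $\zeta_\nu$ be $\eta_\nu$ or $\varphi_{\nu,20}$. Then $\|(m\zeta_\nu)\circ D_\nu\|_{C^\kappa}\le C$. Suppose also that $m$ is null, with value $c_\nu$ on tuples in $\ell_\nu$. Then*

$$\sum_\nu\big|\Lambda_{(m-c_\nu)\zeta_\nu}(f^\nu,g^\nu,h_{3,\nu},\dots,h_{p,\nu})\big|\le Cr^{1/2}$$

*whenever $f$, $g$ and all $h_{i,\nu}$ have $L^q$ norm at most one. The same holds for any order of the arguments.*

*Proof.* We have $m(D_\nu k)=m(k^\parallel+rk^\perp)$, and $|k^\perp|\le C|k^\parallel|$ on the support of $\zeta_\nu\circ D_\nu$. This gives the first claim. In the null case $m(k^\parallel)=c_\nu$, so the mean value theorem gives $\|((m-c_\nu)\zeta_\nu)\circ D_\nu\|_{C^\kappa}\le Cr$.

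Apply (6) with exponents $(s,s,q,\dots,q)$. Here $1/s=(1-\delta)/2+\delta/q$, where $\delta=(p-2)/(q-2)$. Hölder's inequality and (7) give

$$\sum_\nu\|f^\nu\|_s^2\le C\sum_\nu\|f^\nu\|_2^{2(1-\delta)}\le CN^\delta\le Cr^{-1/2},$$

since $(d-1)\delta\le1/2$. The same holds for $g$, and Cauchy–Schwarz finishes the proof. □

We now build a cutoff around the flexible set. Let $H(t_1,\dots,t_p)$ be the probability that at least three of $p$ independent events, with probabilities $t_i$, occur. It is a multilinear polynomial whose monomials all have degree at least three. Put

$$\Psi(k,\theta)=\sum_\nu\eta_\nu(k)\,H\big(\psi_\nu(\theta_1),\dots,\psi_\nu(\theta_p)\big).$$

Then $\|\Psi\|_{C^\kappa}\le r^{-C}$, and $\Psi=1$ within $r/2$ of the flexible set. To see the latter, take a point within $r/2$ of a flexible point with line $\ell$. Some $\varphi_{\nu,2}(k)$ equals one there, so $\sum_\nu\eta_\nu(k)=1$. If $\eta_\nu(k)\ne0$, then $\operatorname{dist}(\ell,\ell_\nu)\le5r$, so three of the $\psi_\nu(\theta_i)$ equal one.

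For any symbol $m$, Lemma 11 thus applies to $m(1-\Psi)$. The remainder is

$$\Lambda_{m\Psi}(f)=\sum_{|S|\ge3}H_S\sum_\nu\Lambda_{m\eta_\nu}\big((f_i^\nu)_{i\in S},\,(f_i)_{i\notin S}\big), \tag{8}$$

where the $H_S$ are the coefficients of $H$.

**Lemma 13 (Null symbols).** *If $m$ is null and $\|m\|_{C^\kappa}\le1/\varepsilon$, then $\Lambda_m$ is $\varepsilon$-simple.*

*Proof.* The case $p=2$ is part of Lemma 11. Let $p\ge3$, and take $r$ to be a sufficiently high power of $\varepsilon$.

*Case 1: $m$ vanishes on collinear tuples.* By (8) and Lemma 12, $\|\Lambda_{m\Psi}\|\le Cr^{1/2}/\varepsilon\le\varepsilon/2$. Lemma 11, with a high power of $r$ in place of $\varepsilon$, handles $m(1-\Psi)$.

*Case 2: $m$ is any null symbol.* We use induction on $p$. Write $1=\Theta+\sum_{b=2}^p\Theta_b$ on $\mathbb P^p$, where

$$\Theta=\sum_\nu\eta_\nu(\theta_1)\prod_{i\ge2}\psi_\nu(\theta_i),\qquad \Theta_b=\sum_\nu\eta_\nu(\theta_1)\big(1-\psi_\nu(\theta_b)\big)\prod_{2\le i<b}\psi_\nu(\theta_i).$$

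At points of $Z_p$ where the $\nu$-th term of $\Theta$ is nonzero, $\varphi_{\nu,20}(k)=1$. By Lemma 12, replacing $m$ by $c_\nu$ in that term, for all $\nu$, changes $\Lambda_{m\Theta}$ by at most $Cr^{1/2}/\varepsilon$. The new extended symbol depends on $\theta$ alone. Expanding it gives forms $\int\prod_iY_if_i$ and products of means, which are tree forms.

Where $\Theta_b\ne0$, we have $\operatorname{dist}(\theta_1,\theta_b)\ge r$. Let $k'\in W_{p-1}$ arise from $k$ by replacing $k_1,k_b$ with their sum. On this part of $Z_p$ we have $|k_1+k_b|\ge r\max(|k_1|,|k_b|)$, and hence $|k'|\ge r|k|/2$. Choose a symbol $\gamma(k)$ with $\|\gamma\|_{C^\kappa}\le r^{-C}$ that equals one for $|k'|\ge r|k|/2$ and zero for $|k'|\le r|k|/4$.

Let $m'(k')$ be $m$ evaluated with $k_1+k_b$ in position $1$ and $0$ in position $b$. This is a null symbol on $W_{p-1}$, with the same value as $m$ on each line. On $Z_p$,

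$$m\,\Theta_b=\Theta_b\cdot(m-m')\gamma+\Theta_b\cdot m'.$$

The symbol $(m-m')\gamma$ is smooth and vanishes on collinear tuples, so Case 1 applies to it. The weight $m'$ gives the form $\Lambda_{m'}(f_1f_b,\dots)$, to which the induction hypothesis applies. Use both with a high power of $r$ as the accuracy, and expand the factor $\Theta_b$. □

**Lemma 14 (From trees to networks).** *Consider input laws with $\mathbb E\|u\|_t^t\le B_t$ for all $1\le t<\infty$, where the $B_t$ are fixed. Apply $T_m$ and a sum of trees $\mathcal T$ to $n$ chosen channels of $u$. There is $F\in\mathcal D_n$ such that, for all these laws,*

$$\mathbb E\|T_m(u)-\mathcal T(u)\|_1\le\varepsilon^3\quad\Longrightarrow\quad\mathbb E\|T_m(u)-F(u)\|_2^2=O(\varepsilon^2).$$

*The size of $F$ is polynomial in $1/\varepsilon$ and in the number of trees and the degrees and sup norms of their layers.*

*Proof.* All norms here are on $\Omega$. By (6) and Hölder's inequality, every intermediate field of $\mathcal T$ has polynomially bounded $L^6$ norm.

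Suppose networks $F_1,F_2$ approximate two such fields $a,b$. Clip both networks to $[-R,R]$ and multiply them to accuracy $1/R$ with a ReLU network. Its size can be polynomial in $R$, by piecewise linear interpolation of the square. The result differs from $ab$ in $L^2$ by at most

$$R^{-1}+R\big(\|F_1-a\|_2+\|F_2-b\|_2\big)+R^{-1}\big\|\max(|a|,|b|)\big\|_6^3.$$

Layers are bounded on $L^2$. Each path of a tree contains at most $n-1$ products, and so at most $n$ layers once consecutive layers are combined. Induction over the tree gives $F_0\in\mathcal D_n$ of polynomial size with $\|F_0-\mathcal T\|_2\le\varepsilon^3$.

Let $F$ be $F_0$ clipped to $[-1/\varepsilon,1/\varepsilon]$. Then

$$\|F-T_m\|_2\le\big(2\varepsilon^{-1}\|F_0-T_m\|_1\big)^{1/2}+\varepsilon\|T_m\|_4^2=O(\varepsilon),$$

because $\|T_m\|_4$ is bounded by (6). □

### A.3 PROOFS FOR SECTION 4

*Proof of Theorem 9.* Proposition 2 shows that (a) implies (b).

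Assume (c). Truncate the series for $G$, which leaves finitely many operators $T_m$ with null symbols. Lemma 13, tested against $\|f_p\|_\infty\le1$, gives for each of them a sum of trees within $\varepsilon^3$ in $L^1$, uniformly on $\mathcal B$. Apply Lemma 14 to the point masses on $\mathcal B$ and add the resulting networks. After rescaling $\varepsilon$, this proves (a) and the bounds on depth and size.

Assume (b). Fix a primitive $w$, and identify the laminates $f(w\cdot x)$ with their profiles $f$ on $\mathbb T$. By (3), $G$ commutes with every permutation of the $2^j$ dyadic intervals of length $2^{-j}$. Comparing powers of $t$ in $G(tu)$ and polarizing shows that each $G_n$ does too. For each symbol $m$ of $G_n$, the form $\Lambda_m$ on profiles is therefore invariant under these permutations.

Let $2^j\ge p$. The value of an invariant form on indicators of these intervals depends only on which of the intervals coincide. By Möbius inversion over the partitions $\sigma$ of $\{1,\dots,p\}$, there are unique numbers $c_\sigma$ such that, on step functions of this generation,

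$$\Lambda_m(f_1,\dots,f_p)=\sum_\sigma c_\sigma\prod_{S\in\sigma}\int\prod_{i\in S}f_i.$$

By uniqueness, the $c_\sigma$ do not depend on $j$. By (6), the identity extends to all profiles in $L^p$, and by multilinearity to complex ones.

Take $f_i(y)=e(t_iy)$, where the integers $t_i$ sum to zero and no nonempty proper subset of them does. Only the partition with one block contributes. So $m(t_1w,\dots,t_nw)$ is the same for all such $t$. The lines spanned by these $t$ are dense among the lines in $\{\sum_it_i=0\}$, and rational lines are dense in $\mathbb P$. By continuity $m$ is null, which is (c). □

*Proof of Theorem 10.* It suffices to treat one operator $T_m$, and constants may now depend on $m$. For $n=1$, Lemmas 11 and 14 apply directly. Let $p=n+1\ge3$ and $r\le\min(r_0/20,1/100)$. Lemma 11 gives a sum of trees $\mathcal T$ whose form is within $r$ of $\Lambda_{m(1-\Psi)}$, and we add to $\mathcal T$ the term of $T_m$ with $k=0$.

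To bound the remainder (8), let $f_1,\dots,f_n$ be channels of $u$ and let $\|f_p\|_\infty\le1$. Each term of (8) has at least three localized arguments, and at least two of them are channels of $u$. For the third, the inequality $\|g\|_p^{2p}\le\|g\|_2^2\|g\|_{2p-2}^{2p-2}$ and (7) give

$$\sum_\nu\|f^\nu\|_p^{2p}\le C\|f\|_q^{2p}.$$

Define $s\in(2,3)$ by $2/s+1/(2p)=1$. Use (6) with all exponents equal to $p$, the first claim of Lemma 12, and Hölder's inequality in $\nu$. This yields

$$\|T_m(u)-\mathcal T(u)\|_1\le r\|u\|_q^n+C\|u\|_q^{n-2}\Big(\sum_\nu\|u^\nu\|_p^s\Big)^{2/s}.$$

Let $\sigma_\nu^2=\mathbb E\|u^\nu\|_2^2$. The hypotheses give $\sigma_\nu^2\le\beta$ and $\sum_\nu\sigma_\nu^2\le C$. Since $u$ is stationary and Gaussian, $\mathbb E\|u^\nu\|_p^s\le C\sigma_\nu^s$, and all moments of $\|u\|_t$ are bounded for each finite $t$, uniformly over the ensembles. Hölder's inequality in probability now gives

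$$\mathbb E\|T_m(u)-\mathcal T(u)\|_1\le Cr+C\Big(\sum_\nu\sigma_\nu^s\Big)^{2/s}\le C\big(r+\beta^{1/(2p)}\big).$$

The constant does not depend on $r$. Choose first $\beta$ and then $r$ small, and apply Lemma 14. □
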